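\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,a4wide}

\begin{document}

\begin{center}
{\Large \textbf{A short proof of the universal approximation theorem on topological vector spaces}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\smallskip

\textbf{Abstract.} We give a short proof of Ismailov's theorem that shallow networks with a continuous non-polynomial activation function are universal on compact subsets of a topological vector space with the Hahn--Banach extension property. The proof differentiates one auxiliary function in two ways. It needs no mollification and no reduction to one variable. We also correct a sign in the original statement and determine exactly when that statement holds as printed.

\bigskip

\begin{center}
{\large \textbf{1. Introduction}}
\end{center}

A basic question about any family of neural networks is which functions it can approximate. A network on $\mathbb{R}^{d}$ with one hidden layer and \textit{activation function} $\sigma :\mathbb{R}\to \mathbb{R}$ is a sum
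\begin{equation*}
\sum_{i=1}^{r}c_{i}\sigma (\mathbf{w}^{i}\cdot \mathbf{x}-\theta _{i}),
\tag{1.1}
\end{equation*}
with \textit{weights} $\mathbf{w}^{i}\in \mathbb{R}^{d}$, \textit{thresholds} $\theta _{i}\in \mathbb{R}$ and real coefficients $c_{i}$. Cybenko \cite{Cyb} showed that if $\sigma $ is continuous and sigmoidal, these sums are dense in $C(K)$ for all compact $K\subset \mathbb{R}^{d}$. Leshno, Lin, Pinkus and Schocken \cite{Leshno} found that, among continuous activation functions, only the polynomials lack this property. Hornik \cite{Hor} obtained versions with weights and thresholds confined to small sets. For the history, which in one variable goes back to Schwartz \cite{Sch}, see \cite{Pinkus}.

Ismailov \cite{Ism} took the input from a topological vector space (TVS) $X$ and the weights from its continuous dual $X^{\ast }$. With thresholds in a nonempty open interval $\Theta $, the resulting networks form the space
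\begin{equation*}
\mathcal{N}(\sigma ,\Theta )=\operatorname{span}\{\sigma (f(x)-\theta ):f\in X^{\ast },\ \theta \in \Theta \}.
\tag{1.2}
\end{equation*}
His proof of density has four steps. The first treats smooth $\sigma $ on the real line. The second passes to continuous $\sigma $: one convolves $\sigma $ with test functions, approximates the convolutions by Riemann sums, and recovers $\sigma $ from an approximate identity. The third approximates a function on $X$ by sums of exponentials, and the fourth replaces each exponential by a univariate network. The first two steps are the standard route to the Euclidean theorem \cite{Leshno,Pet,Pinkus}.

The other proofs known to us use heavier tools or assume more. In $\mathbb{R}^{d}$, Chong \cite{Chong} works with best polynomial approximation and generalized Wronskians, and Neufeld and Schmocker \cite{Neu} with Fourier transforms of distributions. The elementary arguments in \cite{Park} concern analytic activations, and the one in \cite{Mon} needs a bounded increasing activation and three hidden layers. On a TVS, Baghbanbashi and Ghorbanalizadeh \cite{Bag} treat monotone sigmoidal activations by reduction to a finite-dimensional result, while \cite{Ism2} takes univariate density as a hypothesis.

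Our purpose is to replace the four steps by one calculation, carried out directly on $X$ for an arbitrary continuous $\sigma $. We apply a functional that annihilates all networks to a neuron whose activation is an $n$-fold \textit{primitive} of $\sigma $. The result is a polynomial in the threshold. Differentiating $n$ times in the weights then brings back $\sigma $ itself. Unlike a mollification, the primitive never has to be approximated by networks, and no limit is needed to return to $\sigma $.

Several ingredients are borrowed. Annihilating functionals were applied to networks in \cite{Cyb}, and they are combined with the algebra generated by $X^{\ast }$ in \cite{Bag}. Producing monomials by differentiation at zero weight is the central idea of \cite{Leshno}. Integrating to gain smoothness is an old device in the theory of functional equations (see \cite{Acz}). What we have not found in earlier work is its use in the identity (2.3) below.

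\bigskip

\begin{center}
{\large \textbf{2. Main result}}
\end{center}

All spaces are real and, as in \cite{Rudin}, a TVS is Hausdorff. We say that $X$ has the \textit{Hahn--Banach extension property} (HBEP) if each continuous linear functional on a closed subspace is the restriction of an element of $X^{\ast }$. In that case $X^{\ast }$ separates points: for $z\neq 0$ the line $\mathbb{R}z$ is closed, and the functional $sz\mapsto s$ on it is continuous, so it extends to $X$. This is the only use we make of the HBEP.

We rely on two textbook facts about $C(K)$, where $K$ is a compact Hausdorff space. By the Hahn--Banach theorem \cite[Theorem 3.5]{Rudin}, a subspace is dense if the only continuous linear functional vanishing on it is zero. By the Stone--Weierstrass theorem \cite{Stone}, a subalgebra is dense if it separates points and its elements have no common zero.

\bigskip

\textbf{Theorem 2.1} (Ismailov \cite{Ism}; for the sign, see the Remark below). \textit{Let $X$ be a TVS with the HBEP, let $\Theta $ be a nonempty open interval, and suppose that $\sigma \in C(\mathbb{R})$ is not a polynomial on $-\Theta $. Then $\mathcal{N}(\sigma ,\Theta )$ is dense in $C(K)$, in the uniform norm, for each compact $K\subset X$.}

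\bigskip

\textbf{Proof.} Put $I=-\Theta $, and let $L$ be a continuous linear functional on $C(K)$ such that
\begin{equation*}
L\big(\sigma (t+f)\big)=0\qquad (t\in I,\ f\in X^{\ast }).
\tag{2.1}
\end{equation*}
We must show that $L=0$. The constant $1$ and the products $f_{1}\cdots f_{n}$, with $n\geq 1$ and $f_{j}\in X^{\ast }$, span an algebra that separates points and is therefore dense. So it suffices to show that $L$ vanishes on these functions. Taking $f=0$ and $\sigma (t)\neq 0$ in (2.1) gives $L(1)=0$.

Fix $f_{1},\dots ,f_{n}\in X^{\ast }$, choose $S\in C^{n}(\mathbb{R})$ with $S^{(n)}=\sigma $, and put
\begin{equation*}
F(t,w)=L\big(S(t+w_{1}f_{1}+\dots +w_{n}f_{n})\big)\qquad (t\in I,\ w\in \mathbb{R}^{n}).
\end{equation*}
We may differentiate up to $n$ times under $L$. Indeed, the $f_{j}$ are bounded on $K$ and $S',\dots ,S^{(n)}$ are uniformly continuous on bounded intervals, so by the mean value theorem each difference quotient converges uniformly on $K$.

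\medskip

\textit{Step 1: Differentiation in the threshold.} By (2.1), $\partial ^{n}F/\partial t^{n}=0$. Thus, for each $w$, the function $F(\cdot ,w)$ is a polynomial of degree less than $n$ on $I$. If $t_{1},\dots ,t_{n}\in I$ are distinct points and $\ell _{1},\dots ,\ell _{n}$ are their Lagrange basis polynomials, then
\begin{equation*}
F(t,w)-\sum_{j=1}^{n}F(t_{j},w)\,\ell _{j}(t)=0.
\tag{2.2}
\end{equation*}

\textit{Step 2: Differentiation in the weights.} Applying $\partial ^{n}/\partial w_{1}\cdots \partial w_{n}$ to (2.2) at $w=0$ gives
\begin{equation*}
\Big(\sigma (t)-\sum_{j=1}^{n}\sigma (t_{j})\,\ell _{j}(t)\Big)\,L(f_{1}\cdots f_{n})=0\qquad (t\in I).
\tag{2.3}
\end{equation*}
As $\sigma $ is not a polynomial on $I$, the first factor is nonzero for some $t\in I$. Hence $L(f_{1}\cdots f_{n})=0$. \hfill $\square $

\bigskip

\textbf{Remark.} In the arXiv version of \cite{Ism}, the hypothesis is that $\sigma $ is not a polynomial on $\Theta $, although the proof there evaluates the derivatives of $\sigma $ at the negatives of the thresholds. The two hypotheses agree when $\Theta $ is symmetric, for instance when $\Theta =\mathbb{R}$. In general a sign has to be changed. For $\Theta =(0,2)$ and $\sigma (t)=\max (t-1,0)$, the printed hypothesis holds, yet every network in (1.2) vanishes at $x=0$. One may write $-\Theta $ in the hypothesis, as we did, or equivalently keep the hypothesis and write the neurons as $\sigma (f(x)+\theta )$. Proposition 3.2 shows that a common zero at the origin is the only way in which the printed statement can fail.

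\bigskip

\begin{center}
{\large \textbf{3. Some corollaries}}
\end{center}

The proof of Theorem 2.1 does not depend on anything in this section. Normed spaces have the HBEP, so the theorem covers the spaces of real matrices and the spaces $l_{p}$, $c_{0}$, $L_{p}$ and $C(Y)$ considered in \cite[Section 3]{Ism}. In all of them the weights may be taken arbitrarily small, as Hornik \cite{Hor} showed for $\mathbb{R}^{d}$.

\bigskip

\textbf{Corollary 3.1.} \textit{If $X$ is a normed space and $\delta >0$, then Theorem 2.1 remains true when only functionals with $\Vert f\Vert <\delta $ are allowed in (1.2).}

\bigskip

\textbf{Proof.} Now (2.1) is known only for $\Vert f\Vert <\delta $. Step 1 still gives (2.2) for all $w$ near $0$, and Step 2 uses nothing more. \hfill $\square $

\bigskip

With large weights, density can hold even if $\sigma $ is a polynomial on $-\Theta $, a case that the argument of \cite{Ism} does not reach. Combining Theorem 2.1 with a second use of primitives gives a complete criterion. It applies in particular whenever $\sigma $ is not a polynomial on $\Theta $.

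\bigskip

\textbf{Proposition 3.2.} \textit{Let $K$ be a compact subset of a TVS $X$ with the HBEP, let $\Theta $ be a nonempty open interval, and suppose that $\sigma \in C(\mathbb{R})$ is not a polynomial on $\mathbb{R}$. Then $\mathcal{N}(\sigma ,\Theta )$ fails to be dense in $C(K)$ if and only if $0\in K$ and $\sigma $ vanishes identically on $-\Theta $.}

\bigskip

\textbf{Proof.} If both conditions hold, all networks vanish at the point $0\in K$, so they are not dense. Suppose that at least one condition fails, and let $L$ satisfy (2.1). By Theorem 2.1 we may assume that $\sigma $ agrees with a polynomial $p$ on $I=-\Theta $. Then $\tau =\sigma -p$ vanishes on $I$ but not on all of $\mathbb{R}$.

Fix $f\in X^{\ast }$. The Riesz representation theorem gives a finite signed Borel measure $\nu $ on the compact set $f(K)$ with $L(h\circ f)=\int h\,d\nu $ for all continuous $h$. For $t\in I$, the polynomial $w\mapsto \int p(t+wu)\,d\nu (u)$ vanishes for small $w$ by (2.1), and hence for all $w$. Subtracting it from (2.1), applied to $wf$, gives the case $k=0$ of
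\begin{equation*}
\int_{u\neq 0}u^{-k}\,\tau (t+wu)\,d\nu (u)=0\qquad (t\in I,\ w\in \mathbb{R}).
\tag{3.1}
\end{equation*}
Assume (3.1) for some $k\geq 0$. Let $T$ be the primitive of $\tau $ that vanishes on $I$, and put
\begin{equation*}
G(t,w)=\int_{u\neq 0}u^{-k-1}\,T(t+wu)\,d\nu (u).
\end{equation*}
As $(t,w)$ ranges over a compact subset of $I\times \mathbb{R}$, the integrand vanishes for $u$ in a fixed neighborhood of $0$, so we may differentiate under the integral. We have $G(t,0)=0$, and $\partial G/\partial w=0$ by (3.1). Thus $G=0$ on $I\times \mathbb{R}$, and the equation $\partial G/\partial t=0$ is (3.1) for $k+1$. So (3.1) holds for all $k\geq 0$. (A similar induction on moments occurs in Helgason's proof of the support theorem for the Radon transform \cite[Chapter I]{Hel}.)

For fixed $t\in I$ and $w\in \mathbb{R}$, the measure $\tau (t+wu)\,d\nu (u)$ is carried by a compact set $Q\subset \mathbb{R}\setminus \{0\}$. Polynomials in $1/u$ are dense in $C(Q)$, so this measure is zero by (3.1). Given $u_{0}\neq 0$, we can choose $w$ with $\tau (t+wu_{0})\neq 0$, and therefore $\nu $ vanishes near $u_{0}$. Hence $\nu $ is concentrated at $0$, and $L(f^{n})=0$ for all $n\geq 1$.

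Now take $f=w_{1}f_{1}+\dots +w_{n}f_{n}$. The coefficient of $w_{1}\cdots w_{n}$ in $L(f^{n})$ is $n!\,L(f_{1}\cdots f_{n})$, so $L$ vanishes on all products $f_{1}\cdots f_{n}$ with $n\geq 1$. If $0\notin K$, the algebra spanned by these products separates points and has no common zero in $K$, so $L=0$. If $\sigma $ is not identically zero on $I$, then (2.1) also gives $L(1)=0$, and again $L=0$. \hfill $\square $

\bigskip

\end{document}
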